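\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\bm{x}}
\newcommand{\zb}{\bm{z}}
\newcommand{\vb}{\bm{v}}
\newcommand{\eb}{\bm{e}}
\newcommand{\D}{\mathsf{D}_\sigma}
\newcommand{\Dh}{\widehat{\mathsf{D}}_\sigma}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\prox}{\mathsf{prox}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for PnP Restoration with Adapted Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Plug-and-play (PnP) methods restore images by placing a learned denoiser inside an optimization algorithm. When training data are scarce, this denoiser only approximates the ideal one. For their algorithm PR-SANS, Shoushtari et al.\ bounded the average squared gradient of the objective by an $O(1/t)$ term plus a multiple of the average squared denoiser error. We give a proof that consists of evaluating one function at two consecutive iterates. The function is the gap between the proximal objective and the true objective, which Mairal used for error-free iterations. Up to scaling, its gradient is the denoiser error at the old iterate and the gradient of the objective at the new one. The proof needs no auxiliary iterate, no estimate of the step length, and no splitting of cross terms. It also gives smaller constants under a weaker step-size condition.
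\end{abstract}

\section{Introduction}

Plug-and-play (PnP) priors~\cite{venkat} combine a model of an imaging instrument with a denoiser that describes the images of interest. In small angle neutron scattering (SANS), few images are available for training such a denoiser. The algorithm PR-SANS of Shoushtari et al.~\cite{source} therefore uses one adapted from natural images. The main theorem of~\cite{source} quantifies how the resulting error affects convergence to stationarity. Its proof introduces an ideal iterate, bounds the distance from it to the actual iterate, and carries this distance through a descent estimate and a gradient estimate.

Proximal gradient methods for nonconvex problems have been studied extensively, both without errors~\cite{abs} and with them~\cite{sra,xjy}. The closest bound is that of Xu, Jin, and Yang~\cite[Theorem~2]{xjy}, which has the same form but requires a smaller step-size. More recently, Xu, Li, and Tang~\cite{xlt1,xlt2} obtained analogous bounds for a mismatched denoiser in the proximal step. All of these analyses pass through the distance between consecutive iterates. One estimate relates this distance to the decrease of the objective, a second relates it to stationarity, and any error must be tracked through both.

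Majorization-minimization offers another route. Mairal~\cite[proof of Proposition~2.1]{mairal} observed that the gap between a majorizing surrogate and the objective is smooth and nonnegative, so that its value controls its gradient. His surrogates are tangent to the objective at the current iterate. An inexact denoiser destroys both tangency and majorization.

In this paper, we show that the gap still gives the whole theorem. It is strongly convex, and the failure of tangency is exactly the scaled denoiser error. One elementary two-sided inequality then accounts for both the gradient and the error. The gap and the lower half of that inequality are used as in~\cite{mairal}, and the upper half is the classical Polyak--\L{}ojasiewicz inequality~\cite{polyak}. Our contribution is to pair them, which removes the step length from the analysis.

\section{Proposed Method}

\textbf{Image restoration.} We keep the setting of~\cite{source}. An image $\xb\in\R^n$ is estimated by minimizing $f=g+h$, where $g$ measures agreement with the data. The regularizer is
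\begin{equation}\label{eq:h}
h(\xb)=-\tau\sigma^2\log p_{\zb}(\xb)\quad\text{with}\quad p_{\zb}=G_\sigma*p_{\xb}.
\end{equation}
Here $\tau>0$, $p_{\xb}$ is the prior, and $G_\sigma$ is the density of $\mathcal N(\bm 0,\sigma^2\bm I)$. The ideal denoiser is the minimum mean squared error estimator
\begin{equation}\label{eq:D}
\D(\zb)=\frac{1}{p_{\zb}(\zb)}\int \xb\,G_\sigma(\zb-\xb)\,p_{\xb}(\xb)\dd\xb .
\end{equation}

\medskip\noindent
\textbf{PnP.} Given an adapted denoiser $\Dh$ and a starting point $\xb^0$, PR-SANS computes
\begin{equation}\label{eq:alg}
\zb^k=\xb^{k-1}-\gamma\tau\big(\xb^{k-1}-\Dh(\xb^{k-1})\big),\qquad
\xb^k\in\prox_{\gamma g}(\zb^k)\coloneqq\argmin_{\xb}\Big\{g(\xb)+\frac{1}{2\gamma}\|\xb-\zb^k\|^2\Big\}.
\end{equation}
Norms are Euclidean. If there are several minimizers, any one may be chosen.

\medskip\noindent
\textbf{Proximal gap.} Subtracting $f$ from the function minimized in~\eqref{eq:alg} cancels $g$ and leaves
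\begin{equation}\label{eq:gap}
r_k(\xb)\coloneqq\frac{1}{2\gamma}\|\xb-\zb^k\|^2-h(\xb).
\end{equation}
Our method of proof is to compare $r_k(\xb^k)$ with $r_k(\xb^{k-1})$.

\section{Theoretical Analysis}

We work under the four assumptions of~\cite{source}.

\begin{assumption}\label{as:prior}
The prior has a non-degenerate density $p_{\xb}$ on $\R^n$.
\end{assumption}
\noindent
The prior enters only through Tweedie's formula, which links $\D$ to $\nabla h$ (Lemma~\ref{lem:tweedie}).

\begin{assumption}\label{as:err}
For every $k\geq0$, we have $\|\Dh(\xb^k)-\D(\xb^k)\|\leq\varepsilon_k$.
\end{assumption}
\noindent
Apart from this condition, $\Dh$ is an arbitrary map.

\begin{assumption}\label{as:lip}
The gradients $\nabla g$ and $\nabla h$ exist and have Lipschitz constants $L>0$ and $M>0$.
\end{assumption}
\noindent
Neither function needs to be convex.

\begin{assumption}\label{as:bdd}
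Both $\inf g$ and $\inf h$ are finite.
\end{assumption}
\noindent
Hence the minimum in~\eqref{eq:alg} is attained, and $f^*\coloneqq\inf f$, written $f(\xb^*)$ in~\cite{source}, is finite.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:prior}--\ref{as:bdd} hold and let $0<\gamma<1/M$. For every $t\geq1$, the iterates~\eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\min_{1\leq k\leq t}\|\nabla f(\xb^k)\|^2\leq\frac1t\sum_{k=1}^t\|\nabla f(\xb^k)\|^2\leq\frac{B_1}{t}\big(f(\xb^0)-f^*\big)+B_2\,\overline{\varepsilon}_t^2,
\end{equation}
where
\[
B_1=\frac{2(1+\gamma M)}{\gamma},\qquad B_2=\tau^2\,\frac{1+\gamma M}{1-\gamma M},\qquad \overline{\varepsilon}_t^2=\frac1t\sum_{k=1}^t\varepsilon_{k-1}^2 .
\]
If $\sum_k\varepsilon_k^2<\infty$, then $\nabla f(\xb^k)\to\bm0$.
\end{theorem}

The complete proof is in Section~\ref{app:proof}. The main text of~\cite{source} asks only for $\gamma>0$, but some restriction is necessary. For example, take $g=0$, a standard Gaussian prior, $\sigma=1$, $\tau=2$, and $\gamma=3$. The error-free iterates are then $(-2)^k\xb^0$. The precise statement in the appendix of~\cite{source} assumes $\gamma\leq\min(1/L,1/M)$, and its constants are defined only when this inequality is strict. Theorem~\ref{thm:main} covers all of those cases, as well as $\gamma=1/L<1/M$. For completeness, we also settle the rest of the printed range, where the constants of~\cite{source} involve division by zero.

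\begin{proposition}\label{prop:end}
Let Assumptions~\ref{as:prior}--\ref{as:bdd} hold and let $\gamma=1/M$.
\begin{enumerate}
\item[(a)] If $L<M$, both conclusions of Theorem~\ref{thm:main} hold with $B_1=8/\gamma$ and $B_2=2\tau^2+4\tau^2/(1-\gamma L)$.
\item[(b)] If $L=M$, it can happen that $\sum_k\varepsilon_k^2<\infty$ and $\nabla f(\xb^k)\not\to\bm0$. In that case no finite constants satisfy~\eqref{eq:main} for all $t$.
\end{enumerate}
\end{proposition}

The proposition is proved in Section~\ref{app:end} and plays no part in the proof of Theorem~\ref{thm:main}.

\section{Comparison with Earlier Results}

Even when the ideal iterate of~\cite{source} is avoided, as in~\cite{xjy}, the step-length argument has five stages before summation. It expands the proximal inequality into a descent estimate, absorbs the product of error and step by Young's inequality, bounds the gradient by the step and the error, separates these two after squaring, and eliminates the step between the two estimates. The single chain~\eqref{eq:chain} below replaces all five stages. Its only analytic input is the first-order Taylor bound, which the step-length argument also needs.

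Table~\ref{tab} compares the resulting guarantees. Since $\lambda\geq1/\gamma$ and $\alpha\geq\gamma\tau$, each constant of Theorem~\ref{thm:main} is at most half of the corresponding constant in~\cite{source}.

\begin{table}[ht]
\centering
\caption{Constants in~\eqref{eq:main}, with $c=\gamma M$, $\lambda=1/\gamma+L$, and $\alpha=\gamma\tau/(1-\gamma L)$ as derived in the proof of~\cite[Lemma~2]{source}. The stochastic bound of~\cite{xjy} is transcribed to our setting.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{2}
\begin{tabular}{llll}
\toprule
\textbf{Analysis}&\textbf{Step-size}&$B_1$&$B_2$\\
\midrule
Xu, Jin, and Yang~\cite{xjy}&$c<1/2$&$\dfrac{6-4c}{\gamma(1-2c)}$&$2\tau^2+\dfrac{2\tau^2}{c(1-2c)}$\\
Shoushtari et al.~\cite{source}&$c<1$, $\gamma L<1$&$\dfrac{4(1+c)^2}{\gamma(1-c)}$&$\dfrac{2\lambda\alpha^2(1+c)^2}{\gamma(1-c)}+2\lambda^2\alpha^2$\\
Theorem~\ref{thm:main}&$c<1$&$\dfrac{2(1+c)}{\gamma}$&$\tau^2\,\dfrac{1+c}{1-c}$\\[1ex]
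\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The convergence theorem for PR-SANS follows from comparing the values of the proximal gap at two consecutive iterates. Because the data-fidelity term cancels in the gap, its Lipschitz constant appears neither in the step-size condition of Theorem~\ref{thm:main} nor in the bound.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The argument uses two classical facts, which are proved directly after it.

\begin{proof}
By~\eqref{eq:alg} and~\eqref{eq:gap}, $\xb^k$ minimizes $f+r_k$. This and Lemma~\ref{lem:tweedie} give, respectively,
\[
\nabla r_k(\xb^k)=-\nabla f(\xb^k)\qquad\text{and}\qquad
\nabla r_k(\xb^{k-1})=\tau\big(\D(\xb^{k-1})-\Dh(\xb^{k-1})\big).
\]
Apply Lemma~\ref{lem:two} to $r_k$, with the lower bound at $\xb^k$ and the upper bound at $\xb^{k-1}$:
\begin{equation}\label{eq:chain}
\frac{\gamma\|\nabla f(\xb^k)\|^2}{2(1+\gamma M)}-\frac{\gamma\tau^2\varepsilon_{k-1}^2}{2(1-\gamma M)}
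\;\leq\; r_k(\xb^k)-r_k(\xb^{k-1})
\;\leq\; f(\xb^{k-1})-f(\xb^k).
\end{equation}
The second inequality is again the minimality of $\xb^k$. Summing over $1\leq k\leq t$ and using $f(\xb^t)\geq f^*$ gives~\eqref{eq:main}. If $\sum_k\varepsilon_k^2<\infty$, the same sum shows that $\sum_k\|\nabla f(\xb^k)\|^2<\infty$, so $\nabla f(\xb^k)\to\bm0$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $q=\frac{1}{2\gamma}\|\cdot-\zb\|^2+\varphi$, where $\nabla\varphi$ is $K$-Lipschitz and $\gamma K<1$. For every $\xb$,
\[
\frac{\gamma\|\nabla q(\xb)\|^2}{2(1+\gamma K)}\leq q(\xb)-\inf q\leq\frac{\gamma\|\nabla q(\xb)\|^2}{2(1-\gamma K)} .
\]
The lower bound holds for every $\gamma>0$.
\end{lemma}

\begin{proof}
The Taylor remainder $\int_0^1(\nabla\varphi(\xb+s\vb)-\nabla\varphi(\xb))^\T\vb\dd s$ has absolute value at most $K\|\vb\|^2/2$, so
\begin{equation}\label{eq:taylor}
\nabla q(\xb)^\T\vb+\frac{1-\gamma K}{2\gamma}\|\vb\|^2\leq q(\xb+\vb)-q(\xb)\leq\nabla q(\xb)^\T\vb+\frac{1+\gamma K}{2\gamma}\|\vb\|^2 .
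\end{equation}
Take the infimum over $\vb$ in all three expressions and change signs.
\end{proof}

\begin{lemma}[Tweedie's formula, see~\cite{efron}]\label{lem:tweedie}
For every $\zb$, we have $\nabla h(\zb)=\tau(\zb-\D(\zb))$.
\end{lemma}

\begin{proof}
Since $\nabla G_\sigma$ is bounded, we may differentiate the convolution in~\eqref{eq:h} under the integral sign. By~\eqref{eq:D},
\[
-\sigma^2\nabla p_{\zb}(\zb)=\int(\zb-\xb)\,G_\sigma(\zb-\xb)\,p_{\xb}(\xb)\dd\xb=p_{\zb}(\zb)\big(\zb-\D(\zb)\big).
\]
Multiply by $\tau/p_{\zb}(\zb)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:end}}\label{app:end}

\begin{proof}[Proof of (a)]
Define $r$ by~\eqref{eq:gap} with $\overline{\zb}=\xb^{k-1}-\gamma\nabla h(\xb^{k-1})$ in place of $\zb^k$. Then $\nabla r(\xb^{k-1})=\bm0$, so $\xb^{k-1}$ minimizes $r$ by~\eqref{eq:taylor}. The function $q=f+r=g+\frac{1}{2\gamma}\|\cdot-\overline{\zb}\|^2$ satisfies $\|\nabla q(\xb^k)\|=\|\zb^k-\overline{\zb}\|/\gamma\leq\tau\varepsilon_{k-1}$. The lower bound of Lemma~\ref{lem:two} for $r$ and its upper bound for $q$, both at $\xb^k$, give
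\[
\frac{\gamma}{4}\|\nabla r(\xb^k)\|^2\leq r(\xb^k)-r(\xb^{k-1})\leq f(\xb^{k-1})-f(\xb^k)+\frac{\gamma\tau^2\varepsilon_{k-1}^2}{2(1-\gamma L)} .
\]
Now use $\|\nabla f(\xb^k)\|^2\leq2\|\nabla r(\xb^k)\|^2+2\tau^2\varepsilon_{k-1}^2$ and sum as before.
\end{proof}

\begin{proof}[Proof of (b)]
We prescribe the points $\zb^k$ and then build $g$ to fit them. Take $\gamma=\sigma=1$ and $\tau=2$, and write points as $(\vb,u)\in\R^{80}\times\R$.

\emph{The prior.} Let $p_{\xb}$ be the product of a standard Gaussian density in $\vb$ and $p(u)=\frac{1}{3\pi}(1+u^2/36)^{-2}$. Up to a constant,
\[
h(\vb,u)=\tfrac12\|\vb\|^2+4\psi(u)\quad\text{with}\quad\psi=-\tfrac12\log(G_1*p).
\]
The bounds $p\leq1/(3\pi)$, $|p'|\leq p/3$, and $|p''|\leq2p/9$ pass to $G_1*p$. Hence $\psi\geq1$ and $|\psi'|,|\psi''|\leq1/6$, so $M=1$. The tail estimates $p\asymp|u|^{-4}$ and $p'=O(|u|^{-5})$ also pass to $G_1*p$. Thus $\psi(u)=2\log u+O(1)$ and $\psi'(u)=O(1/u)$ as $u\to\infty$.

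\emph{The points.} Let $S=\{2^{i^2}:i\geq1\}$ and $u_0=0$, and let $\eb_0,\eb_1,\ldots$ run cyclically through the standard basis of $\R^{80}$. For $k\geq0$, put
\[
\delta_k=\frac{1}{80+\operatorname{dist}(k,S)^{1/3}},\quad u_{k+1}=u_k+\delta_k,\quad A_k=\sqrt{\psi(u_k)},\quad\eta_k=\frac{3\delta_k^2}{A_k},\quad\zb^k=(\eta_k\eb_k,u_k).
\]
Then $u_k\gtrsim k^{2/3}$ and $A_k^2\gtrsim\log k$. For $i\geq2$, the indices whose nearest point in $S$ is $2^{i^2}$ satisfy $k\geq2^{i^2-1}$, and the sum of $\delta_k^4$ over them is bounded uniformly in $i$. They contribute $O(i^{-2})$ to $\sum_k\eta_k^2$, which is therefore finite. Also $\delta_j\geq\delta_k/2$ for $|j-k|\leq80$, so
\begin{equation}\label{eq:sep}
|u_j-u_k|\geq40\max(\delta_j,\delta_k)\quad\text{whenever}\quad|j-k|\geq80 .
\end{equation}

\emph{The data-fidelity term.} Define
\[
b_j(\vb,u)=A_j\eb_j^\T\vb-\tfrac18(u-u_j-4\delta_j)^2,\qquad
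\Phi(\vb,u)=\tfrac14\|\vb\|^2+\tfrac12u^2-\psi(u)+\sup_{j\geq0}b_j(\vb,u).
\]
From $A_j\eb_j^\T\vb\leq\frac14\|\vb\|^2+\psi(u_j)$ and $|\psi'|\leq1/6$, we get $\Phi\leq\frac12\|\cdot\|^2+1$. As a supremum of $\frac12$-strongly convex functions, $\Phi$ is $\frac12$-strongly convex. Its convex conjugate $\Phi^*$ is therefore finite and differentiable, with $\nabla\Phi^*=(\partial\Phi)^{-1}$~\cite[Theorems~23.5 and~26.3]{rock}. Set $g=\Phi^*-\frac12\|\cdot\|^2$, so that $g\geq-1$ and $\prox_g=\partial\Phi$. For increments of $\xb$ and $\zb=\nabla\Phi^*(\xb)$, strong convexity gives $\Delta\zb^\T\Delta\xb\geq\frac12\|\Delta\zb\|^2$. This is equivalent to $\|\Delta\zb-\Delta\xb\|\leq\|\Delta\xb\|$, so we can take $L=1$.

\emph{The iterates.} We have $b_k(\zb^k)=\delta_k^2>0$, and $b_j(\zb^k)\leq0$ when $\eb_j\neq\eb_k$. For every other $j\neq k$, put $d=|u_j-u_k|$. Then $A_j/A_k\leq1+d$, and~\eqref{eq:sep} with $\delta_k\leq1$ gives
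\[
b_j(\zb^k)\leq3\delta_k^2(1+d)-\tfrac18(0.9\,d)^2\leq\big(\tfrac{3}{1600}+\tfrac{3}{40}-\tfrac{81}{800}\big)d^2<0 .
\]
Since $b_j\to-\infty$ locally uniformly, the supremum equals $b_k$ near $\zb^k$. Hence $\prox_g(\zb^k)$ is the single point $\xb^k\coloneqq\nabla\Phi(\zb^k)$, whose last coordinate is $u_{k+1}-\psi'(u_k)$. It follows that
\[
\xb^k-\nabla h(\xb^k)=(\bm0,\,u_{k+1}-\rho_k)\quad\text{with}\quad\rho_k=O(1/u_k)=O(k^{-2/3}).
\]
The points $\xb^k$ are distinct because the points $\zb^k=\xb^k+\nabla g(\xb^k)$ are. We may thus choose $\Dh$ with
\[
\Dh(\xb^k)=\D(\xb^k)+\tfrac12(\eta_{k+1}\eb_{k+1},\,\rho_k).
\]
Then~\eqref{eq:alg} holds with square-summable errors. However, $\nabla f(\xb^k)=\zb^k-\xb^k+\nabla h(\xb^k)=(\eta_k\eb_k,\,\rho_k-\delta_k)$, whose norm tends to $1/80$ along $S$. Finally,~\eqref{eq:main} with finite constants would force these gradients to be square-summable.
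\end{proof}

\end{document}
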